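# Chaotic Latent Dynamics Can Forecast Noise: Sharp Entropy Limits for Smoothed Prediction Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent dynamical models of neural recordings are often judged by a $k$-step $R^2$. A state is inferred from the whole trial, pushed through the learned map without noise, and decoded. The state has therefore seen the data it must forecast, and we determine how much this is worth. Consider stationary ergodic data of finite variance with distortion-rate function $D$, and a bounded Lipschitz latent map with topological entropy $h$. With a fixed decoder, no inference method has a long-run, horizon-averaged error below $D(h)$. If $h>0$ and the data are a stationary function of an i.i.d. sequence, this bound is sharp for every such map, even for samples from the exact posterior. The best score then depends on the map only through $h$. For $C^1$ maps with a measure of maximal entropy that satisfies Pesin's formula, the same holds for the best small-noise likelihood. In particular, the map $z\mapsto2z^2-1$, with a suitable decoder and small latent noise, fits scalar Gaussian white noise with nearly optimal likelihood while forecasting it with $R^2$ near $3/4$ up to any prescribed horizon. Maps of zero entropy cannot beat causal forecasts in the long run.

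## 1 Introduction

A central goal of statistical neuroscience is to recover the dynamical system behind a recording. Likelihood bounds say little about whether the learned transition map is right, so Hernandez et al. (2018) and Moretti et al. (2019a) evaluate the map directly. They infer a latent state, iterate the map $k$ times, and compare the decoded result with the observation $k$ steps later. Moretti et al. use the resulting score $R_k^2$ to rank models and to read off the latent dimension. Their Smoothed Variational Objectives (SVO) condition each state on the full trial, and they report better scores than filtering gives.

A smoothed state depends on the future, so $R_k^2$ is not a causal forecast score. There are two natural reasons to trust it anyway. A state with a few coordinates should be unable to store a long stretch of data, and a model with near-optimal likelihood should have no reason to try. We show that the first reason is valid at long horizons exactly when the learned map has zero entropy, and that the second can fail even under exact inference.

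We make three contributions. All concern stationary ergodic data and bounded Lipschitz maps and decoders.

1. **A ceiling.** For any inference method, the long-run, horizon-averaged error is at least the data's distortion-rate function evaluated at the entropy of the map. For $C^1$ maps, the entropy can be replaced by expansion rates measured along the forecasts (Theorem 1).
2. **Sharpness for every chaotic map.** When the data are a stationary function of an i.i.d. sequence, every map of positive entropy approaches its ceiling with some decoder. For planar $C^2$ diffeomorphisms, no such restriction on the data is needed (Theorem 2).
3. **The optimal likelihood.** We bound the small-noise likelihood in terms of the entropy of the map. Under the same alternatives and Pesin's formula for a measure of maximal entropy, one decoder approaches this bound and the ceiling together (Theorem 3).

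As a consequence, suppose the data come from a deterministic system observed in Gaussian noise. Any hyperbolic attractor whose physical measure has more entropy than the true system can fit them with nearly optimal likelihood and score better than the true trajectory (Section 4.2).

Section 2 reviews earlier work. Section 3 sets up the problem and states the results, Section 4 applies them to benchmark signals, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Related Work

Multi-step scores computed from inferred states appear in Hernandez et al. (2018), Moretti et al. (2019a;b) and Chen et al. (2024). Klushyn et al. (2021) compare forecasts from smoothed and filtered states empirically. Versteeg et al. (2023) and Dabholkar & Barak (2024) show that good reconstruction or held-out prediction can coexist with spurious latent structure, and the former propose injective decoders as a remedy. That a chaotic map can store a dataset in its initial condition is folklore (see Piantadosi, 2018).

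The closest theory is that of McGoff & Nobel (2020). They express the risk of fitting deterministic orbits to data through stationary joinings, show that zero-entropy families separate signal from i.i.d. noise, and relate positive entropy to the ability to correlate with noise. McGoff, Mukherjee & Nobel (2022) give related variational formulas for Gibbs posteriors on subshifts. We borrow their use of limiting joinings. What we add is the exact value of the risk at positive entropy, and its attainment by posterior inference in a Gaussian state space model together with the optimal likelihood.

Our decoders combine two classical ideas: stationary source codes (Gray, Neuhoff & Ornstein, 1975), and the simulation of random processes by chaotic systems (Sinai, 1964; Ornstein & Weiss, 1991). The reading of the evidence lower bound (ELBO) as rate plus distortion follows Alemi et al. (2018). Lemma 2 is a variational counterpart of the data-rate theorem of control theory (Nair & Evans, 2004), in which following an unstable orbit costs the sum of its positive exponents.

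## 3 Methods

### 3.1 Preliminaries

#### 3.1.1 State Space Models and Smoothers

The data $(x_t)_{t\in\mathbb Z}$ form a stationary ergodic process in $\mathbb R^p$ with finite variance. Errors are measured per coordinate, $\|x\|^2=|x|^2/p$, and $V=\mathbb E\|x_0-\mathbb Ex_0\|^2>0$. A trial is $x_{1:T}$. The fitted model is

$$z_1\sim\mathcal N(0,I_d),\qquad z_{t+1}\mid z_t\sim\mathcal N(\psi(z_t),\sigma^2I_d),\qquad x_t\mid z_t\sim\mathcal N(\upsilon(z_t),\Gamma I_p).\tag{1}$$

The data need not follow this model. Throughout, $\psi:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz with $L>1$, and its range lies in a closed ball $\mathcal K$ of radius $\rho$. A *decoder* $\upsilon$ is a bounded map with a finite Lipschitz constant $\ell$. Networks with tanh hidden units satisfy both conditions.

A *smoother* is any conditional law $q(z_{1:T}\mid x_{1:T})$, with point estimates as a special case. Let $f$ be the latent prior in (1). The *rate* of $q$ is $r=T^{-1}\mathbb E\,\mathrm{KL}(q\|f)$.

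#### 3.1.2 Forecast Scores and the ELBO

For $z_{1:T}$ drawn from $q$, the population scores are

$$\mathrm{MSE}_j=\frac1{T-j}\sum_{t=1}^{T-j}\mathbb E\|x_{t+j}-\upsilon(\psi^j(z_t))\|^2,\qquad R_j^2=1-\frac{\mathrm{MSE}_j}{V}.$$

A smoother can target one horizon by inverting $\psi^j$. Our lower bounds therefore concern the average $M_k=k^{-1}\sum_{j<k}\mathrm{MSE}_j$, while our constructions control each horizon separately. The best causal forecast has error $C_j=\mathbb E\|x_j-\mathbb E[x_j\mid x_{\le0}]\|^2$.

The expected ELBO per time step is

$$\mathcal L(q)=-\frac p2\log(2\pi\Gamma)-\frac{p}{2\Gamma}\mathrm{MSE}_0-r.\tag{2}$$

The exact posterior maximizes it. The maximum is the expected log likelihood per step, denoted $\mathcal L^*$.

#### 3.1.3 Rate and Distortion

Let $D_n(R)$ be the infimum of $n^{-1}\sum_t\mathbb E\|x_t-y_t\|^2$ over random $y_{1:n}$ with $I(x_{1:n};y_{1:n})\le nR$. The distortion-rate function is

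$$D(R)=\lim_{R'\downarrow R}\inf_nD_n(R').$$

It is nonincreasing, convex and continuous on $[0,\infty)$.

When the differential entropy rate $H$ of the data is finite, define the entropy power $N$ and the code length $\Omega$ by

$$N=\frac{e^{2H/p}}{2\pi e},\qquad \Omega(R)=R+\frac p2\log\big(2\pi eD(R)\big).$$

We use two standard inequalities, whose proofs are recalled in Appendix A:

$$D(R+\Delta)\le e^{-2\Delta/p}D(R)\quad(\Delta\ge0),\qquad D(R)\ge Ne^{-2R/p}.\tag{3}$$

Thus $\Omega$ is nonincreasing and $\Omega\ge H$. By Gibbs' inequality, no model of any kind has expected log likelihood per step above $-H$.

#### 3.1.4 Entropy and Lyapunov Exponents

Let $h(\psi)$ be the topological entropy of $\psi$ on $\mathcal K$, and $h_\mu$ the entropy of an invariant probability measure $\mu$. For $C^1$ maps and ergodic $\mu$, let $\Lambda(\mu)$ be the sum of the positive Lyapunov exponents. The equality $h_\mu=\Lambda(\mu)$ is *Pesin's formula*. It holds for Sinai–Ruelle–Bowen (SRB) measures of $C^2$ diffeomorphisms (Ledrappier & Strelcyn, 1982), which include the physical measures of hyperbolic attractors.

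An ergodic measure $\mu$ with $h_\mu>0$ is called *admissible* if at least one of the following holds.

- **(a)** The data are a *factor of an i.i.d. sequence*: $x_t=F((\xi_{t+i})_{i\in\mathbb Z})$ with $F$ measurable and $\xi$ i.i.d.
- **(b)** Near the support of $\mu$, the map $\psi$ agrees with a $C^2$ diffeomorphism of a compact manifold, and $\mu$ has no zero Lyapunov exponent.

Condition (a) restricts only the data. Condition (b) restricts only the model.

### 3.2 A Ceiling on the Smoothed Score

For $C^1$ maps, let $g_m(z)=m^{-1}\sum_i\log^+s_i(\nabla\psi^m(z))$, where the $s_i$ are singular values. Given a sequence of smoothers and horizons $k$, let $\hat\Lambda_m$ be the limit superior of the average of $\mathbb E\,g_m(\psi^j(z_t))$ over $t\le T-k+1$ and $j<k$. This is an expansion rate measured along the forecasts.

**Theorem 1.** *Fix $\psi$ and $\upsilon$, and take any sequence of smoothers with $k\to\infty$ and $T/k\to\infty$. Put $\eta=h(\psi)$, or $\eta=\min\{h(\psi),\inf_m\hat\Lambda_m\}$ if $\psi$ is $C^1$. Then*

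$$\liminf M_k\ge D(\eta).$$

*If $\eta=0$, then also $\liminf M_k\ge\sup_jC_j$.*

By (3), a long-run smoothed error $M$ certifies that $N\le e^{2\eta/p}M$. For scalar Gaussian data, $N$ is the causal one-step error, so $e^{2\eta}$ bounds the factor by which smoothing can understate it. There are also bounds at finite horizons.

**Proposition 1.** *Let $T\ge k$ and $\theta=(T-k+1)/T$.*

*(i) If the smoother takes values in $\mathcal K$, then for every $\delta>0$,*

$$\sqrt{M_k/\theta}+\delta\ge\sqrt{D\Big(d\log L+\frac dk\log\big(1+2\rho\ell/\delta\big)\Big)}.$$

*(ii) If $\sigma\le1$, and the smoother has finite rate $r$ and finite second moment $v=(dT)^{-1}\sum_t\mathbb E|z_t|^2$, then*

$$M_k\ge\theta\,D\Big(\frac{B}{\theta k}\Big),\qquad B=r+\frac d2\log\frac{ev}{\sigma^2}.$$

### 3.3 Attaining the Ceiling

Put $k_\sigma=\lfloor\log(1/\sigma)/(2\log L)\rfloor$.

**Theorem 2.** *Suppose that $h(\psi)>0$ is the supremum of the entropies of admissible measures. Then*

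$$\inf_\upsilon\ \liminf_{k\to\infty}\ \liminf_{T\to\infty}\ \inf_q\ M_k=D(h(\psi)).\tag{4}$$

*Moreover, for each $\varepsilon>0$ there are $\upsilon$ and $\Gamma$ such that, for all small $\sigma$ and then all large $T$, a sample from the exact posterior satisfies*

$$\mathrm{MSE}_j\le D(h(\psi))+\varepsilon\qquad\text{for all }0\le j\le k_\sigma.$$

Under (a), the variational principle shows that the hypothesis holds for **every** $\psi$ of positive entropy. It also holds for **all** data when $d=2$, $h(\psi)>0$, and $\psi$ agrees near $\mathcal K$ with a $C^2$ diffeomorphism of the sphere. Indeed, Ruelle's inequality for the map and its inverse then rules out zero exponents at positive entropy.

In these cases the latent dimension and the phase portrait affect the best score only through $h(\psi)$. On white noise, Proposition 1(ii) shows that samples with bounded rate and second moment cannot keep a positive average score beyond horizons of order $\log(1/\sigma)$. So $k_\sigma$ has the right order.

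### 3.4 Optimizing the Likelihood

**Theorem 3.** *Suppose that $H$ is finite.*

*(i) For every $\psi$, $\upsilon$ and $\Gamma$,*

$$\limsup_{\sigma\to0}\ \limsup_{T\to\infty}\ \mathcal L^*\le-\Omega(h(\psi)).$$

*(ii) Let $\psi$ be $C^1$, let $\mu$ be admissible and satisfy Pesin's formula, and put $\Gamma=D(h_\mu)$. For each $\varepsilon>0$ there are $\kappa\in(0,\varepsilon)$ and a decoder such that, for all small $\sigma$ and then all large $T$:*

- *Some Gauss–Markov smoother has $\mathcal L\ge-\Omega(h_\mu)-\kappa$. Its mean has $\mathrm{MSE}_j\le\Gamma+\varepsilon$ for all $j\le\sqrt T$.*
- *Samples from every smoother with $\mathcal L\ge-\Omega(h_\mu)-\kappa$, including the exact posterior, have $\mathrm{MSE}_j\le\Gamma+\varepsilon$ for all $j\le k_\sigma$.*

When $h_\mu=h(\psi)$, the two parts identify the best small-noise log likelihood as exactly $-\Omega(h(\psi))$. The same decoders approach the best likelihood and the best score. With Gaussian observation noise, this likelihood can be optimal among all models.

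**Corollary 1.** *Let $x_t=s_t+\gamma n_t$, where $\gamma>0$, the signal $s$ is stationary and ergodic with finite variance, and $n$ is independent standard Gaussian white noise. Put $I_0=\frac p2\log(N/\gamma^2)$. If $h_\mu\ge I_0$ in Theorem 3(ii), then*

$$\Omega(h_\mu)=H,\qquad\Gamma=\gamma^2e^{-2(h_\mu-I_0)/p}.$$

*The ELBO is then within $\varepsilon$ per step of the expected log likelihood of the true data law. If $s$ is a bounded function of a measure-preserving deterministic system of entropy $h_*$, then $I_0\le h_*$.*

The constructions tolerate small uniform changes of the decoder on $\mathcal K$. It can therefore be taken to be a tanh network or, when $p>2d$, injective on $\mathcal K$ by Whitney's theorem.

## 4 Results on Benchmark Signals

The statements in this section are consequences of the theorems. No simulations are involved.

### 4.1 White Noise

For i.i.d. $\mathcal N(0,VI_p)$ data, $D(R)=Ve^{-2R/p}$, and no causal forecast has positive $R_j^2$ for $j\ge1$. By Theorems 1 and 2, the best long-run smoothed score of any map $\psi$ is exactly

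$$R^2=1-e^{-2h(\psi)/p}.$$

Hence a map is unable to beat causal forecasts in the long run, for all data and decoders, **if and only if** its topological entropy is zero.

Take $\psi$ to be the Chebyshev polynomial of degree $n\ge2$ on $[-1,1]$, continued monotonically outside that interval to a bounded $C^1$ Lipschitz map. It has $n$ monotone pieces, so $h(\psi)\le\log n$. The arcsine law is ergodic with $h_\mu=\Lambda(\mu)=\log n$.

On scalar white noise, Corollary 1 therefore gives nearly optimal likelihood together with $R_j^2\ge1-n^{-2}-\varepsilon$. The case $n=2$ is the example in the abstract.

For any data satisfying (a), inequality (3) gives $D(\log n)\le Vn^{-2/p}$. A single latent coordinate thus suffices for scores arbitrarily close to one. Saturation of $R_k^2$ as the latent dimension grows cannot, by itself, identify the true dimension.

### 4.2 FitzHugh–Nagumo and Lorenz

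Moretti et al. (2019a) generate data by adding Gaussian noise to these two deterministic systems. Consider their stationary ergodic versions. The true trajectory has error $\gamma^2$, and no causal forecast does better.

On the FitzHugh–Nagumo limit cycle, $h_*=0$ and so $I_0=0$. Take any hyperbolic attractor of a $C^2$ diffeomorphism, located in $\mathbb R^d$, whose SRB measure has entropy $h_\mu>0$. Condition (b) holds. With a suitable decoder and small $\sigma$, this attractor fits the data with nearly optimal likelihood and has smoothed forecast error at most $\gamma^2e^{-2h_\mu/p}+\varepsilon$. For small $\varepsilon$ this beats the true limit cycle.

For Lorenz data, the same conclusion holds for every such attractor with $h_\mu>h_*$, with error at most $\gamma^2e^{-2(h_\mu-h_*)/p}+\varepsilon$. In both cases, using the smoothed score to choose among models of nearly equal likelihood can favor spurious chaos over the true system.

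## 5 Conclusion

Under the conditions of Theorems 2 and 3, the best smoothed forecast score and the best small-noise likelihood depend on the latent map only through its entropy. A smoothed $R_k^2$ should therefore be reported with the expansion rate of the learned map, or be computed from states that have not seen the forecast window.

The results have limits. The decoders come from existence theorems, so we neither bound their size nor show that gradient training finds them. In particular, we do not claim that any published score is an artifact. The decoder is fixed before $\sigma\to0$ and $T\to\infty$. Our constructions cover posterior samples and the mean of a Gaussian variational smoother, but not the mean of the exact posterior. They concern the ELBO and the likelihood, not the multi-particle SVO objective or its encoder architecture. The exact small-noise likelihood remains open for maps with no Pesin measure of maximal entropy.

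## Appendix

### A. Classical Results Used

**(R1) Source coding** (Berger, 1971). For $R,\varepsilon>0$ there are $n$ and a set of at most $e^{nR}$ words $y\in(\mathbb R^p)^n$ such that $\mathbb E\min_yn^{-1}\sum_t\|x_t-y_t\|^2\le D(R)+\varepsilon$.

**(R2) Bernoulli factors** (Ornstein, 1974; Sinai, 1964). A finite-valued factor of an i.i.d. sequence is isomorphic to a Bernoulli shift. It is a factor of every invertible ergodic system of larger entropy.

**(R3) Krieger's generator theorem** (see Denker et al., 1976). An invertible aperiodic ergodic system whose entropy is below that of a mixing subshift of finite type is isomorphic to an invariant measure on that subshift.

**(R4) Horseshoes** (Katok, 1980; in this form, Avila et al., 2021). Let $\mu$ be an ergodic measure of a $C^2$ diffeomorphism of a compact manifold, with positive entropy and no zero exponent. Given $\varepsilon>0$ and a weak neighborhood of $\mu$, there is a compact invariant set within distance $\varepsilon$ of the support of $\mu$ with the following properties. It is conjugate to an irreducible subshift of finite type, its entropy exceeds $h_\mu-\varepsilon$, and all its invariant measures lie in the neighborhood.

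**(R5) Entropy and exponents** (Walters, 1982; Ruelle, 1978). The topological entropy is the supremum of $h_\nu$ over invariant measures, and also over ergodic ones. For $C^1$ maps, Ruelle's inequality and subadditivity give $h_\nu\le\int g_m\,d\nu$ for every invariant $\nu$ and every $m$. We also use the one-sided Oseledets theorem.

*Proof of (3).* Suppose $y_{1:n}$ has distortion $D_0$. Let $w$ be independent Gaussian white noise of variance $\tau$, and put

$$y'=y+\frac{D_0}{D_0+\tau}(x-y+w).$$

The distortion of $y'$ is $D_0/(1+D_0/\tau)$. The Gaussian channel bound gives $I(x;y')\le I(x;y)+\frac{np}2\log(1+D_0/\tau)$. This proves the first inequality.

For the second, the differential entropy of $x_{1:n}$ is at least $nH$, while that of $x-y$ is at most $\frac{np}2\log(2\pi eD_0)$. Hence $I(x;y)\ge nH-\frac{np}2\log(2\pi eD_0)$. ∎

### B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Pass to a subsequence along which $M_k\to M=\liminf M_k$. Draw $t$ uniformly from $\{1,\dots,T-k+1\}$ and $j$ uniformly from $\{0,\dots,k-1\}$, independently of everything else. Set

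$$\bar x=(x_{t+j+i})_{i\in\mathbb Z},\qquad\bar z=\psi^j(z_t).$$

Then $\bar x$ has the law of the data, $\bar z\in\mathcal K$ with probability at least $1-1/k$, and

$$\mathbb E\|\bar x_0-\upsilon(\bar z)\|^2\le\frac{T}{T-k+1}M_k.$$

The laws of $(\bar x,\bar z)$ are tight. The continuous map $\text{shift}\times\psi$ changes them by at most $2/k$ in total variation. A weak limit is therefore an invariant law of a pair $(x,z)$, with $z\in\mathcal K$ and $\mathbb E\|x_0-\upsilon(z)\|^2\le M$.

Let $\nu$ be the law of $z$. In the $C^1$ case each $g_m$ is bounded and continuous, so $\int g_m\,d\nu\le\hat\Lambda_m$. In either case (R5) gives $h_\nu\le\eta$.

Round $\upsilon$ to a finite-valued function $\upsilon'$ with error at most $\delta$, and put $y_i=\upsilon'(\psi^i(z))$. Write $\mathrm{Ent}$ for Shannon entropy. For large $n$,

$$I(x_{1:n};y_{1:n})\le\mathrm{Ent}(y_{1:n})\le n(\eta+\delta).$$

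Thus $\sqrt M+\delta\ge\sqrt{D(\eta+\delta)}$. Letting $\delta\downarrow0$ gives $M\ge D(\eta)$.

Now let $\eta=0$ and fix $j\ge1$. Stationarity and the chain rule give

$$\begin{aligned}
n\,I(x_j;y_j\mid x_{\le0})&\le\sum_{b=1}^nI\big(x_{(b-1)j+1:bj};\,y_{1:nj}\mid x_{\le(b-1)j}\big)\\
&=I(x_{1:nj};y_{1:nj}\mid x_{\le0})\le\mathrm{Ent}(y_{1:nj})=o(n).
\end{aligned}$$

So $x_j$ and $y_j$ are conditionally independent given $x_{\le0}$, which implies $\mathbb E\|x_j-y_j\|^2\ge C_j$. Letting $\delta\downarrow0$ gives $M\ge C_j$. ∎

*Proof of Proposition 1.* The average error over the $T-k+1$ complete forecast windows is at most $M_k/\theta$.

(i) Round $z_t$ to a net of $\mathcal K$ of radius $\delta/(\ell L^k)$. The net can be chosen with at most $L^{dk}(1+2\rho\ell/\delta)^d$ points. Rounding moves each forecast by at most $\delta$. The information that the rounded forecasts carry about the data is at most the logarithm of the size of the net. Apply $D_k\ge D$.

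(ii) The prior density is at most $(2\pi\sigma^2)^{-dT/2}$. So the differential entropy of $z_{1:T}$ given $x_{1:T}$ is at least $\frac{dT}2\log(2\pi\sigma^2)-Tr$. By subadditivity, the same lower bound holds for the sum of the conditional entropies of the $z_t$.

The sum of their unconditional entropies is at most $\frac{dT}2\log(2\pi ev)$. Hence $\sum_tI(x_{1:T};z_t)\le TB$. The window starting at $t$ has error at least $D(I(x_{1:T};z_t)/k)$, and convexity of $D$ finishes the proof. ∎

### C. Three Lemmas

The first lemma writes a source code into the orbits of a prescribed map.

**Lemma 1.** *Let $\mu$ be admissible, $c:\mathcal K\to\mathbb R$ continuous, and $\varepsilon>0$. There are a decoder $\upsilon$ and a stationary pair $(x_t,o_t)$, where $x$ has the law of the data and $o_{t+1}=\psi(o_t)\in\mathcal K$, such that*

$$\mathbb E\|x_0-\upsilon(o_0)\|^2\le D(h_\mu)+\varepsilon,\qquad\mathbb E\,c(o_0)\le\int c\,d\mu+\varepsilon.$$

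*Proof.* **A stationary code.** By continuity of $D$ and (R1), there is a block code of some length $n$, with rate $R<h_\mu$ and distortion at most $D(h_\mu)+\varepsilon/4$.

Mark each time independently with probability $\delta$, independently of $x$. Cut the interval from each mark to the next into blocks of length $n$ and a shorter remainder. Let $y$ be the nearest code word on each block and zero on each remainder.

Time $0$ lies in a remainder with probability at most $n\delta$. Otherwise its position within its block is uniform and independent of $x$. Hence

$$\mathbb E\|x_0-y_0\|^2\le D(h_\mu)+\varepsilon/4+n\delta\,\mathbb E\|x_0\|^2.$$

Let $Y_t$ consist of $y_t$ and the mark indicator at time $t$. This process is finite-valued, and its entropy rate $h_Y$ is at most $R$ plus the binary entropy of $\delta$. Choose $\delta$ so that $h_Y<h_\mu$ and the distortion is at most $D(h_\mu)+\varepsilon/2$. The pair $(x,Y)$ is ergodic, being a factor of the product of an ergodic process and an i.i.d. one.

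We next construct a stationary triple $(x,Y,o)$ in which $o$ is a two-sided orbit that determines $Y$.

**Case (a).** Here $Y$ is a factor of an i.i.d. sequence. The natural extension of $(\psi,\mu)$ is the stationary two-sided orbit $o$ with $o_0\sim\mu$. It is ergodic and has entropy $h_\mu>h_Y$. By (R2), $Y$ is a factor of it. Couple $x$ and $o$ conditionally independently given $Y$. Then $\mathbb E\,c(o_0)=\int c\,d\mu$.

**Case (b).** By (R4), choose a horseshoe $\Xi$ of entropy above $h_Y$ on which every invariant measure integrates $c$ to at most $\int c\,d\mu+\varepsilon$. Take it inside the region where $\psi$ agrees with the diffeomorphism, so that $\Xi=\psi(\Xi)\subset\mathcal K$. It splits into $\tau$ disjoint, cyclically permuted pieces $\Xi_0,\dots,\Xi_{\tau-1}$. On $\Xi_0$, the map $\psi^\tau$ is a mixing subshift of finite type with entropy above $\tau h_Y$.

Under the $\tau$-fold shift, the law $P$ of $(x,Y)$ has finitely many ergodic components, and the shift permutes them cyclically. Fix one of them, $P_0$. The average of its $\tau$ shifts is $P$. Under $P_0$ and the $\tau$-fold shift, $Y$ is ergodic with entropy $\tau h_Y$. It is aperiodic because the marks make its law nonatomic.

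By (R3), this system is isomorphic to an invariant measure of $\psi^\tau$ on $\Xi_0$. Let $o_0$ be the point corresponding to $Y$, and put $o_t=\psi^t(o_0)$ for $t\in\mathbb Z$. Shift the whole triple by an independent uniform element of $\{0,\dots,\tau-1\}$. The result is stationary and $(x,Y)$ has law $P$. The piece containing $o_0$ reveals the shift, so $o$ determines $Y$. The law of $o_0$ is an invariant measure on $\Xi$, which gives the bound on $\mathbb E\,c(o_0)$.

**The decoder.** In both cases $y_0$ is a bounded measurable function of the orbit. The $\sigma$-fields generated by $o_{-i}$ increase to that of the whole orbit, and bounded Lipschitz functions are dense in $L^2$. So $y_0$ can be approximated arbitrarily well in $L^2$ by $\upsilon(o_{-i})$, for some $i$ and some decoder $\upsilon$. Replace $o_t$ by $o_{t-i}$ and apply the triangle inequality. ∎

The second lemma computes the rate needed to follow an orbit. For $C^1$ maps, define the continuous function

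$$c_m(z)=\frac1{2m}\log\det\Big(I+\sum_{i=1}^m\Phi_i\Phi_i^\top\Big),\qquad\Phi_i=(\nabla\psi^i)(\psi^{m-i}(z)).$$

**Lemma 2.** *Let $o_1,o_2,\dots$ be an orbit in $\mathcal K$. All constants and error terms below are uniform over orbits and over $T$.*

*(i) There is a Gaussian law $q$ with mean $o_{1:T}$ and marginal variances at most $\sigma^2$ such that*

$$\mathrm{KL}(q\|f)\le\tfrac{dT}2\log(1+L^2)+C_\sigma.$$

*(ii) If $\psi$ is $C^1$ and $m$ is fixed, there is a Gauss–Markov law $q$ with mean $o_{1:T}$ and marginal variances $O(\sigma^2)$ such that*

$$\mathrm{KL}(q\|f)\le\sum_{0\le b<T/m}m\,c_m(o_{bm+1})+T\beta(\sigma)+C_\sigma,$$

*where $\beta(\sigma)\to0$ as $\sigma\to0$.*

*(iii) If $\psi$ is $C^1$ and $\mu$ is ergodic, then $\limsup_m\int c_m\,d\mu\le\Lambda(\mu)$.*

*Proof.* (i) Take the $z_t$ independent with laws $\mathcal N(o_t,\sigma^2I/(1+L^2))$. The Lipschitz bound gives $\mathbb E|z_t-\psi(z_{t-1})|^2\le d\sigma^2$. Subtracting the entropy from the cross-entropy leaves at most $\frac d2\log(1+L^2)$ for each $t\ge2$. The first step contributes a constant.

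(ii) Marginalizing decreases the KL divergence, so we may assume that $m$ divides $T$. Write $z_t=o_t+\sigma u_t$ and $A_t=\nabla\psi(o_t)$. Make the consecutive blocks of $m$ variables $u_t$ independent centered Gaussians. The first block has the block-tridiagonal precision matrix $S_0$ defined by

$$u^\top S_0u=|u_1|^2+\sum_{t=2}^m|u_t-A_{t-1}u_{t-1}|^2+|A_mu_m|^2.$$

The precision $S_b$ of each later block is defined by shifting the indices.

The substitution $e_1=u_1$, $e_t=u_t-A_{t-1}u_{t-1}$ has determinant one. It turns this form into $|e|^2+|Ge|^2$, where $Ge=\sum_tA_m\cdots A_te_t$. Therefore

$$\tfrac12\log\det S_0=\tfrac12\log\det(I+GG^\top)=m\,c_m(o_1).$$

The covariance of $e$ is at most the identity, so that of $u_t$ is bounded in terms of $m$ and $L$.

Cross terms between blocks have mean zero. Thus

$$\sum_{t=2}^T\mathbb E|u_t-A_{t-1}u_{t-1}|^2\le\sum_b\operatorname{tr}(S_bS_b^{-1})=dT.$$

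The vector $(z_t-\psi(z_{t-1}))/\sigma$ differs from $u_t-A_{t-1}u_{t-1}$ by at most $|u_{t-1}|\,\omega(\sigma|u_{t-1}|)$. Here $\omega\le2L$ is a modulus of continuity of $\nabla\psi$ at points of $\mathcal K$. This difference tends to zero in $L^2$ as $\sigma\to0$, uniformly over orbits.

It follows that

$$-\mathbb E_q\log f\le\tfrac{dT}2\log(2\pi e\sigma^2)+T\beta(\sigma)+C_\sigma.$$

The entropy of $q$ is $\frac{dT}2\log(2\pi e\sigma^2)-\frac12\sum_b\log\det S_b$. Subtracting gives the claim.

(iii) Work on the natural extension and evaluate $c_m$ at $o_{1-m}$. Then $\Phi_i=A_0A_{-1}\cdots A_{1-i}$ does not depend on $m$. The transposes $\Phi_i^\top$ form a cocycle over the inverse shift. Their singular values have the same law as those of $\nabla\psi^i(o_0)$, so this cocycle has the Lyapunov exponents $\lambda_1,\dots,\lambda_d$ of $\mu$.

Choose an orthonormal basis $v_1,\dots,v_d$ adapted to its Oseledets filtration, so that $i^{-1}\log|\Phi_i^\top v_a|\to\lambda_a$. Hadamard's inequality gives

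$$c_m(o_{1-m})\le\sum_{a=1}^d\frac1{2m}\log\Big(1+\sum_{i=1}^m|\Phi_i^\top v_a|^2\Big)\longrightarrow\sum_a\lambda_a^+$$

almost surely. The functions $c_m$ are uniformly bounded, so the reverse Fatou lemma applies. ∎

The third lemma converts reconstruction into forecasting.

**Lemma 3.** *For a smoother of rate $r$, every $\sigma<1$, and every $j\le k_\sigma$ with $j<T$,*

$$\sqrt{\mathrm{MSE}_j}\le\sqrt{\frac T{T-j}}\left(\sqrt{\mathrm{MSE}_0}+\frac{\ell\sqrt{\sigma(4r+2d)}}{L-1}\right).$$

*If the smoother outputs an exact orbit, then $\mathrm{MSE}_j\le\frac T{T-j}\mathrm{MSE}_0$ for every $j<T$.*

*Proof.* Put $w_t=(z_t-\psi(z_{t-1}))/\sigma$. Under the prior these vectors are independent standard Gaussians, with $\mathbb E_fe^{|w_t|^2/4}=2^{d/2}$. The Donsker–Varadhan inequality therefore gives $\mathbb E\sum_{t=2}^T|w_t|^2\le T(4r+2d)$. Also,

$$|\psi^j(z_t)-z_{t+j}|\le\sigma\sum_{i=1}^jL^{j-i}|w_{t+i}|.$$

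Apply Minkowski's inequality, averaging over $t\le T-j$, and use $\sigma L^j\le\sqrt\sigma$. For an exact orbit, $\psi^j(z_t)=z_{t+j}$, which gives the second claim. ∎

### D. Proof of Theorem 2

Write $D_*=D(h(\psi))$. Theorem 1 and a diagonal choice of $k$, $T$ and $q$ give the lower bound in (4).

Fix $\varepsilon>0$ and choose an admissible $\mu$ with $D(h_\mu)\le D_*+\varepsilon$. Lemma 1 with $c=0$ gives a decoder and a stationary coupling of distortion at most $D_*+2\varepsilon$.

Given $x_{1:T}$, choose $o_1\in\mathcal K$ so that its orbit minimizes $\sum_t\|x_t-\upsilon(o_t)\|^2$ to within $1$. Taking the first such point in a countable dense set makes the choice measurable. The minimum is no larger than the value at the coupled orbit, so this smoother has $\mathrm{MSE}_0\le D_*+2\varepsilon+1/T$. Lemma 3 for exact orbits gives the upper bound in (4).

Now surround the chosen orbit with the Gaussian law of Lemma 2(i). For small $\sigma$ and then large $T$, the resulting smoother has

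$$\mathrm{MSE}_0\le D_*+3\varepsilon,\qquad r\le r_0:=\tfrac d2\log(1+L^2)+1.$$

Set $\Gamma=p\varepsilon/(2r_0)$. The exact posterior maximizes (2), so it satisfies

$$\mathrm{MSE}_0+\frac\varepsilon{r_0}\,r\le D_*+4\varepsilon.$$

Its rate is thus bounded independently of $\sigma$ and $T$. By Lemma 3, for small $\sigma$ and then large $T$, it has $\mathrm{MSE}_j\le D_*+5\varepsilon$ for all $j\le k_\sigma$. Rescaling $\varepsilon$ completes the proof. ∎

### E. Proofs of Theorem 3 and Corollary 1

Every smoother satisfies $I(x_{1:T};z_{1:T})\le Tr$. Consequently

$$\mathrm{MSE}_0\ge D(r).\tag{5}$$

*Proof of Theorem 3(i).* We may assume that the double limit superior exceeds $-\infty$. Choose $\sigma\to0$ and $T/k_\sigma\to\infty$ along which $\mathcal L^*$ converges to it. By (2), the rate and the reconstruction error of the exact posterior are bounded. Pass to a subsequence along which they converge, to $r_*$ and $M$ respectively.

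Inequality (5) gives $M\ge D(r_*)$. Lemma 3 gives $\limsup M_{k_\sigma}\le M$, so Theorem 1 gives $M\ge D(h(\psi))$. With $R=\min\{r_*,h(\psi)\}$, we obtain

$$-\lim\mathcal L^*=r_*+\frac p2\log(2\pi\Gamma)+\frac{pM}{2\Gamma}\ge r_*+\frac p2\log(2\pi eM)\ge\Omega(R)\ge\Omega(h(\psi)).$$

The first inequality minimizes over $\Gamma$, and the last uses that $\Omega$ is nonincreasing. ∎

*Proof of Theorem 3(ii).* By (3), $\Gamma=D(h_\mu)>0$. Choose $\kappa\in(0,\varepsilon)$ so that $u\ge1$ and $u-1-\log u\le2\kappa/p$ together imply $\Gamma u\le\Gamma+\varepsilon/2$.

**The ELBO.** By Lemma 2(iii) and Pesin's formula, fix $m$ with $\int c_m\,d\mu\le h_\mu+\kappa/4$. Lemma 1 with $c=c_m$ gives a decoder and a stationary coupling for which

$$\frac p{2\Gamma}\mathbb E\|x_0-\upsilon(o_0)\|^2+\mathbb E\,c_m(o_0)\le\frac p2+h_\mu+\frac\kappa2.$$

Given $x_{1:T}$, choose an orbit in $\mathcal K$, measurably as in Appendix D, that minimizes

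$$J=\frac p{2\Gamma}\sum_{t=1}^T\|x_t-\upsilon(o_t)\|^2+\sum_{0\le b<T/m}m\,c_m(o_{bm+1})$$

to within $1$. Comparison with the coupled orbit gives $\mathbb EJ\le T(p/2+h_\mu+\kappa/2)+O(1)$.

Surround the chosen orbit with the Gauss–Markov law of Lemma 2(ii). Its samples lie within $O(\sigma)$ of the orbit in mean square. So their reconstruction error differs from that of the orbit by $O(\sigma)$. For small $\sigma$ and then large $T$, equation (2) yields

$$-\mathcal L\le\frac p2\log(2\pi\Gamma)+\frac p2+h_\mu+\kappa=\Omega(h_\mu)+\kappa.$$

**The scores.** Let $q$ be any smoother that satisfies this bound, and write $u=\mathrm{MSE}_0/\Gamma$. Then

$$\frac p2(u-1)\le h_\mu-r+\kappa.\tag{6}$$

In particular, $r\le h_\mu+p/2+\kappa$.

Suppose that $u>1$. If $r<h_\mu$, then (3) and (5) give

$$\Gamma=D(h_\mu)\le e^{-2(h_\mu-r)/p}D(r)\le e^{-2(h_\mu-r)/p}\,\Gamma u.$$

So $h_\mu-r\le\frac p2\log u$. This inequality is trivially true if $r\ge h_\mu$. Substituting it in (6) gives $u-1-\log u\le2\kappa/p$.

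In all cases, then, $\mathrm{MSE}_0\le\Gamma+\varepsilon/2$. Lemma 3 gives the claim for samples.

The mean of the Gauss–Markov smoother is an exact orbit, with reconstruction error at most $\Gamma+\varepsilon/2+O(\sigma)$. Lemma 3 for exact orbits gives the claim for all $j\le\sqrt T$. ∎

*Proof of Corollary 1.* The rate $H$ is finite, since the data have finite variance and contain independent Gaussian noise.

For $0<D_0\le\gamma^2$, split the noise to write $x=y+w$, where $w$ is Gaussian white noise of variance $D_0$ that is independent of $y$. Then

$$n^{-1}I(x_{1:n};y_{1:n})\to H-\tfrac p2\log(2\pi eD_0)=\tfrac p2\log(N/D_0).$$

Together with (3), this gives $D(R)=Ne^{-2R/p}$ for all $R\ge I_0$. The formulas for $\Omega(h_\mu)$ and $\Gamma$ follow. The expected log likelihood per step of the true law tends to $-H$ and never exceeds it.

Taking $D_0=\gamma^2$ shows that $I_0=\lim n^{-1}I(s_{1:n};x_{1:n})$. Suppose that $s$ is a bounded function of a system of entropy $h_*$, and round it to a finite-valued process $s'$ with error at most $\delta$. The Gaussian channel bound gives

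$$I(s_{1:n};x_{1:n})\le\mathrm{Ent}(s'_{1:n})+\frac{np}2\log(1+\delta^2/\gamma^2).$$

Divide by $n$, let $n\to\infty$, and then let $\delta\downarrow0$ to obtain $I_0\le h_*$. ∎
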